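# Clarke and Limiting Subdifferentials of Integral Functionals with Deviating Arguments

Claude

*Autonomous unpublished manuscript*

On a reflexive Lebesgue space over an atomless measure, an integral functional with a Lipschitz integrand is known to have equal Clarke and limiting subdifferentials. We ask whether this remains true for
$$J_f(x)=\int_\Omega f\big(\omega,x(\omega),x(T_1\omega),\dots,x(T_m\omega)\big)\,d\mu .$$
Here $\mu$ is a standard atomless probability, $x\in L_p$ has values in a Euclidean space, $1<p<\infty$, and the maps $T_i$ act boundedly on $L_p$. We prove that equality holds for all Lipschitz integrands if and only if there is no invariant set of positive measure on which the maps are strongly ergodic. Thus it holds for one deviation and for any finite number of constant delays. It fails, with a piecewise affine integrand, for some pairs of maps and for some finite families of variable delays. The same condition makes the limiting subdifferential convex for every normal integrand with two-sided $p$-growth. For pointwise constraints the threshold is different: the limiting normal cone is always dense in the Clarke normal cone exactly when the invariant σ-algebra is atomless. For Lipschitz integrands, without any ergodic assumption, we compute the limiting subdifferential by mollification, and deduce that it is weakly connected and changes sign with the functional. Finally, for a free measure preserving action of a finitely generated group, an averaged disintegration formula holds for all Lipschitz integrands if and only if the group is amenable.

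*Keywords:* Clarke subdifferential, limiting subdifferential, integral functional, deviating argument, strong ergodicity, amenability

*2020 Mathematics Subject Classification:* 49J52, 49J53, 28B20, 37A15, 37A20

## 1. Introduction

In general the limiting subdifferential is smaller than the Clarke subdifferential and gives sharper optimality conditions [4], [19]. For integral functionals over an atomless measure this advantage disappears. After the work of F. H. Clarke [4] and A. D. Ioffe [16], exact formulas for Lipschitz functionals were obtained in [5] and [13]. E. Giner [14] then proved that on $L_p$, $1<p<\infty$, under a lower growth bound, the two subdifferentials are equal when the Lipschitz rate of the integrand along the given function belongs to the dual space. The first is dense in the second when this rate is only finite. He also obtained the corresponding density for normal cones, and a disintegration formula for the Clarke subdifferential. Further results are due to E. Giner and J.-P. Penot [15], to P. Mehlitz and G. Wachsmuth [17], [18] for decomposable sets, and to P. Evgeniev [11], [12] for functions with values in Banach spaces.

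These results concern local functionals. The key step of [14] is that two Fréchet subgradients can be glued along any measurable set. This is no longer possible when the integrand also involves the values of $x$ at displaced points $T_1\omega,\dots,T_m\omega$, as in problems with delays and in stationary stochastic programs. Lower semicontinuity and relaxation of such functionals were studied by M. E. Drakhlin and E. Stepanov [9] and by E. Stepanov and A. Zdorovtsev [23]. The latter show that relaxation is convexification under a collective nonergodicity condition called unifiability. To our knowledge it has not been asked which deviations preserve Giner's theorems.

We answer this question over a standard atomless probability space, for deviations that act boundedly on $L_p$. Three conclusions that go together in [14] turn out to correspond to three different properties of the maps.

- Equality of the two subdifferentials for all Lipschitz integrands is equivalent to the absence of a *strongly ergodic* invariant set of positive measure (Theorem 3.1).
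- Density of the limiting normal cone for all pointwise constraints is equivalent to the absence of an *ergodic* invariant set of positive measure (Theorem 3.4).
- For free measure preserving group actions, an averaged disintegration formula for all Lipschitz integrands is equivalent to *amenability* (Theorem 3.7).

Theorem 3.5 is a density result for non-Lipschitz functionals with invertible deviations. Theorem 3.6 describes what atomlessness alone still gives for Lipschitz integrands.

On the ergodic side, the closest earlier result is due to M. Abért and B. Weiss [1, Theorem 4]. For an ergodic measure preserving group action, they show that the closure of the set of its factor measures on a shift space is convex if the action is not strongly ergodic, and consists of ergodic measures otherwise. We also borrow their random labelling of a fine partition, and we adapt a lemma of K. Schmidt [21]. Section 2 fixes the notation, Section 3 states the results, and Section 4 proves them.

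## 2. Preliminaries

Let $X$ be a separable reflexive Banach space, and let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. The Fréchet subdifferential $\partial^F\varphi(x)$ consists of the $x^*\in X^*$ such that
$$\varphi(x+h)\ge\varphi(x)+\langle x^*,h\rangle-o(\|h\|).$$
Consider sequences with $x_n\to x$, $\varphi(x_n)\to\varphi(x)$ and $x_n^*\in\partial^F\varphi(x_n)$. The weak limits of $(x_n^*)$ form the limiting subdifferential $\partial^L\varphi(x)$. The weak limits of $(\lambda_nx_n^*)$ with $\lambda_n\to0_+$ form the singular subdifferential $\partial^\infty\varphi(x)$.

The Clarke subdifferential is denoted by $\partial^C\varphi(x)$. When $\varphi$ is Lipschitz around $x$, its support function is
$$\varphi^C(x;y)=\limsup_{u\to x,\ r\to0_+}r^{-1}\big(\varphi(u+ry)-\varphi(u)\big).$$
For a closed set $Y$ with indicator function $\iota_Y$, we put $N^L_xY=\partial^L\iota_Y(x)$ and $N_x^CY=\partial^C\iota_Y(x)$. We use the following standard facts.

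**(P1)** One has $\partial^C\varphi(x)=\overline{\rm co}\,(\partial^L\varphi(x)+\partial^\infty\varphi(x))$. The singular part can be omitted if $\varphi$ is an indicator function or is Lipschitz around $x$ [19, Theorems 2.38 and 3.57]. In the Lipschitz case $\partial^L\varphi(x)$ is weakly compact, by a diagonal argument, since bounded subsets of $X^*$ are weakly metrizable.

**(P2)** Suppose that $\varepsilon,r>0$, that $\varphi(z)$ is finite, and that $\varphi(z+h)\ge\varphi(z)+\langle z^*,h\rangle-\varepsilon r$ for $\|h\|\le r$. Then there are $w$ and $w^*\in\partial^F\varphi(w)$ with
$$\|w-z\|<r,\qquad\|w^*-z^*\|<2\varepsilon,\qquad|\varphi(w)-\varphi(z)|\le(2\varepsilon+\|z^*\|)r .$$
This is the subdifferential variational principle [19, Theorem 2.28] applied to $\varphi-z^*$ restricted to the closed ball of center $z$ and radius $r$.

**(P3)** Suppose that $\varphi_1$ is Lipschitz, $\varphi_2$ is lower semicontinuous, and $\varphi_1+\varphi_2$ has a finite local minimum at $x$. For every $\varepsilon>0$ there are $x_1,x_2$ within $\varepsilon$ of $x$ and $x_i^*\in\partial^F\varphi_i(x_i)$ with $\|x_1^*+x_2^*\|\le\varepsilon$ [19, Theorem 2.33].

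**(P4)** If $\varphi$ is Lipschitz and $\Lambda$ is a bounded linear operator, then $\partial^C(\varphi\circ\Lambda)(x)\subset\Lambda^*\partial^C\varphi(\Lambda x)$, with equality when $\Lambda$ is onto [4, Theorem 2.3.10]. For a finite sum of Lipschitz functions of separate variables, $\partial^F$ is the product of the subdifferentials of the terms. Hence the same holds for $\partial^L$ and, by (P1), for $\partial^C$.

Throughout, $(\Omega,\mathcal S,\mu)$ is a complete standard atomless probability space. We identify it with $[0,1)$ and Lebesgue measure when convenient. The space $E\neq\{0\}$ is Euclidean, $1<p<\infty$, and $p^{-1}+q^{-1}=1$. We write $L_p=L_p(\Omega,E)$, with dual $L_q$. The set of $q$-integrable selections of a multifunction $M$ is $L_q(M)$.

We fix a family $T=(T_1,\dots,T_m)$ of measurable maps of $\Omega$ into itself such that, for some constant $c\ge1$,
$$\mu(T_i^{-1}A)\le c\,\mu(A)\qquad(A\in\mathcal S,\ 1\le i\le m).\tag{1}$$
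The maps need not be invertible or measure preserving. With $T_0$ the identity, (1) says that
$$Dx=(x\circ T_0,\dots,x\circ T_m)$$
defines a bounded operator from $L_p$ to $L_p(\Omega,E^{m+1})$.

An integrand $f:\Omega\times E^{m+1}\to\mathbb R\cup\{+\infty\}$ is normal if it is measurable and each $f_\omega=f(\omega,\cdot)$ is lower semicontinuous. We write $f(u)$ for $\omega\mapsto f(\omega,u(\omega))$. We use three conditions, each implying the next.

- $(\mathcal L_p)$: $f(\cdot,0)$ is integrable and $f_\omega$ is Lipschitz with a constant $l(\omega)$, where $l$ is $q$-integrable. We then call $f$ a *Lipschitz integrand*.
- $(\mathcal G_p)$: $|f(\omega,e)|\le a(\omega)+b\|e\|^p$, with $a$ integrable and $b$ constant.
- $(\mathcal H_p)$: $f(\omega,e)\ge-a(\omega)-b\|e\|^p$, with $a$ integrable and $b$ constant.

Put $I_f(u)=\int_\Omega f(u)\,d\mu$ and $J_f=I_f\circ D$. Under $(\mathcal H_p)$, the functional $J_f$ is lower semicontinuous on $L_p$ by Fatou's lemma. It is finite under $(\mathcal G_p)$ and Lipschitz under $(\mathcal L_p)$. For local functionals we need the following case of Giner's results.

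**Theorem 2.1** ([14, Corollaries 3.2 and 3.5]). *For a Lipschitz integrand $f$ on any Euclidean space, over $\Omega$ or over a subset of positive measure, and for $p$-integrable $u,v$,*
$$\partial^LI_f(u)=\partial^CI_f(u)=L_q(\partial^Cf(u)),\qquad I_f^C(u;v)=\int f^C(u;v)\,d\mu .$$

The *boundary* of $A\in\mathcal S$ is the set of $\omega$ for which the points $T_0\omega,\dots,T_m\omega$ meet both $A$ and $A^c$:
$$\operatorname{bd}A=\bigcup_{i=1}^m\big(A\,\triangle\,T_i^{-1}A\big).$$
Clearly $\operatorname{bd}A^c=\operatorname{bd}A$ and $\operatorname{bd}(A\cap B)\subset\operatorname{bd}A\cup\operatorname{bd}B$.

**Definition 2.2.** A set $A$ is *invariant* if $\mu(\operatorname{bd}A)=0$. A sequence $(A_n)$ is *asymptotically invariant* if $\mu(\operatorname{bd}A_n)\to0$. An *ergodic atom* is an atom $W$, of positive measure, of the σ-algebra of invariant sets. It is *strongly ergodic* if every asymptotically invariant sequence satisfies
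$$\mu(W\cap A_n)\,\mu(W\setminus A_n)\to0 .$$

For the generators of a measure preserving group action and $W=\Omega$, this is the usual notion of strong ergodicity [7], [21]. If $m=0$, every set is invariant and there is no ergodic atom.

## 3. Main results

**Theorem 3.1.** *For any fixed $p$ and $E$, the following assertions are equivalent.*

(a) *$T$ has no strongly ergodic atom.*

(b) *For every normal integrand $f$ satisfying $(\mathcal G_p)$ and every $x\in L_p$, the set $\partial^LJ_f(x)$ is convex.*

(c) *For every normal integrand $f$ satisfying $(\mathcal G_p)$ and every $x$ around which $J_f$ is Lipschitz,*
$$\partial^LJ_f(x)=\partial^CJ_f(x).$$

(d) *For every continuous piecewise affine $f$ with finitely many pieces, independent of $\omega$, and every $x$ taking at most four values, $\partial^LJ_f(x)$ is weakly dense in $\partial^CJ_f(x)$.*

Equality for all Lipschitz integrands lies between (c) and (d), so it is also equivalent to (a).

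**Corollary 3.2.** *The assertions of Theorem 3.1 hold in the following cases:*

(i) *$m=1$.*

(ii) *A countable amenable group $G$ acts on $\Omega$ by nonsingular Borel bijections, and $T_i\omega\in G\omega$ almost everywhere for each $i$. This includes $T_it=t-\tau_i \pmod 1$ for arbitrary real $\tau_i$.*

*They fail in the following cases:*

(iii) *$m=2$, $\Omega=[0,1]$, and the binary digits of $T_1t$ and $T_2t$ are the digits of $t$ of odd and of even rank, respectively.*

(iv) *$T$ is a suitable finite family of piecewise Möbius maps of $[0,1]$ with $T_it\le t$.*

Case (ii) covers constant delays with a prescribed history, since $f(t,\cdot)$ may ignore its $i$-th argument when $t<\tau_i$. No commensurability is required.

**Corollary 3.3.** *Let $G$ be an infinite group with generators $g_1,\dots,g_m$. For each ergodic measure preserving action of $G$ on $\Omega$, let $T_i$ be the action of $g_i$. Then $G$ is amenable if and only if the assertions of Theorem 3.1 hold for all these actions. It has Kazhdan's property (T) if and only if they hold for none of them.*

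Constraints require more. For a multifunction $M:\Omega\rightrightarrows E^{m+1}$, put
$$X_M=\{x\in L_p: Dx(\omega)\in M(\omega)\text{ a.e.}\}.$$

**Theorem 3.4.** *For any fixed $p$ and $E$, the following assertions are equivalent.*

(a) *$T$ has no ergodic atom.*

(b) *For every normal integrand $f$ satisfying $(\mathcal H_p)$ and every $x\in\operatorname{dom}J_f$, the set $\partial^LJ_f(x)$ is convex.*

(c) *For every measurable $M$ with nonempty closed values and every $x\in X_M$,*
$$\overline{N_x^LX_M}^{\|\cdot\|}=N_x^CX_M .$$

An irrational rotation of the circle satisfies Theorem 3.1(a) but not Theorem 3.4(a). So the upper bound in $(\mathcal G_p)$ cannot be dropped from Theorem 3.1(b).

**Theorem 3.5.** *Suppose that each $T_i$ is a bijection whose inverse is measurable and satisfies (1). Let $f$ be normal. Assume either that $T$ has no strongly ergodic atom and $(\mathcal G_p)$ holds, or that $T$ has no ergodic atom and $(\mathcal H_p)$ holds. If $x\in\operatorname{dom}J_f$ and $f_\omega$ is Lipschitz around $Dx(\omega)$ for almost every $\omega$, then*
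$$\partial^CJ_f(x)=\overline{\partial^LJ_f(x)}^{\|\cdot\|}.$$

The next result needs nothing from $T$ beyond (1). Fix a $C^1$ probability density $\varrho$ on $E$ supported in the unit ball. Given $\omega$, attach one independent sample of $\varrho$ to each distinct point of $\{T_0\omega,\dots,T_m\omega\}$, and let $\xi_i$ be the sample attached to $T_i\omega$. The law $\nu_\omega$ of $(\xi_0,\dots,\xi_m)$ has a $C^1$ density on the subspace
$$E_\omega=\{e\in E^{m+1}:e_i=e_j\text{ whenever }T_i\omega=T_j\omega\},$$
which contains $Dx(\omega)$ for every function $x$. For $\sigma>0$ put
$$f_\sigma(\omega,e)=\int f(\omega,e+\sigma\xi)\,d\nu_\omega(\xi),$$
and let $\nabla f_\sigma$ be its gradient along $E_\omega$.

**Theorem 3.6.** *For every Lipschitz integrand $f$ and every $x\in L_p$,*
$$\partial^LJ_f(x)=\big\{\text{weak-}\lim_n D^*\nabla f_{\sigma_n}(Dx_n):\ x_n\to x,\ \sigma_n\to0_+\big\}.$$
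*Consequently $\partial^LJ_f(x)$ is weakly connected, and*
$$\partial^L(-J_f)(x)=-\partial^LJ_f(x).$$
*In particular $\partial^LJ_f=\partial^CJ_f$ if the functions $f_\omega$ are concave.*

Thus the familiar example $-|\cdot|$ never separates the two subdifferentials here, even in the strongly ergodic case.

For the disintegration formula, let a group $G$ with generators $g_1,\dots,g_m$ and unit $g_0$ act on $\Omega$ by measure preserving Borel bijections, with $T_i\omega=g_i\omega$. For a nonempty finite set $F\subset G$, put $\overline F=\bigcup_{i=0}^mg_iF$ and
$$D_Fx(\omega)=(x(g\omega))_{g\in\overline F},\qquad f_F(\omega,e)=\sum_{g\in F}f\big(g\omega,(e_{g_ig})_{0\le i\le m}\big)\quad(e\in E^{\overline F}),$$
$$K_F(x)=|F|^{-1}D_F^*\,L_q\big(\partial^Cf_F(D_Fx)\big).$$
The set $K_F(x)$ involves only finite dimensional subdifferentials. Recall that $G$ is amenable if and only if it has a Følner sequence, that is, nonempty finite sets $F_n$ with $|gF_n\triangle F_n|/|F_n|\to0$ for every $g\in G$.

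**Theorem 3.7.** *Suppose that this action is free almost everywhere.*

(a) *If $G$ is amenable, then for every Følner sequence $(F_n)$, every Lipschitz integrand $f$ and all $x,y\in L_p$,*
$$J_f^C(x;y)=\lim_n\frac1{|F_n|}\int_\Omega f_{F_n}^C(D_{F_n}x;D_{F_n}y)\,d\mu,$$
$$\partial^LJ_f(x)=\partial^CJ_f(x)=\bigcap_nK_{F_n}(x)=\bigcap_FK_F(x).$$

(b) *If $G$ is not amenable, there is a piecewise linear Lipschitz integrand $f$, independent of $\omega$, with $\partial^CJ_f(0)\ne\bigcap_FK_F(0)$.*

## 4. Proofs

We write $J$ for $J_f$ when no confusion is possible. In the counterexamples we identify $\mathbb R$ with the first axis of $E$. A function on $\mathbb R^{m+1}$ is then regarded as a function of the first coordinates of $e_0,\dots,e_m$. The arguments are the same for every $E$, and we write them for $E=\mathbb R$.

For ergodic measure preserving group actions, the first lemma is Schmidt's lemma [21]; see [1, Lemmas 10 and 11]. We prove it in our setting.

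**Lemma 4.1.** *If $T$ has no strongly ergodic atom, then for each $t\in[0,1]$ there is an asymptotically invariant sequence $(A_n)$ with $1_{A_n}\to t$ weak star in $L_\infty(\Omega,\mathbb R)$. If $T$ has no ergodic atom, the $A_n$ can be chosen invariant.*

**Proof of Lemma 4.1.** Let $\Theta$ be the set of weak star limits of sequences $(1_{A_n})$ with $(A_n)$ asymptotically invariant. The unit ball of $L_\infty$ is weak star compact and metrizable, so $\Theta$ is closed. It contains $1_W$ for every invariant $W$, and it is stable under $\theta\mapsto1-\theta$.

It is also stable under products. Indeed, if $1_{A_n}\to\theta$ and $1_{B_k}\to\theta'$, then $\lim_n\lim_k1_{A_n\cap B_k}=\theta\theta'$, and we take a diagonal sequence. Hence $\Theta$ contains $\theta+\theta'=1-(1-\theta)(1-\theta')$ whenever $\theta,\theta'\in\Theta$ and $\theta\theta'=0$.

Composition with $T_i$ is weakly continuous on $L_2$ by (1). So every $\theta\in\Theta$ satisfies $\theta\circ T_i=\theta$, and is therefore constant on each ergodic atom.

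Let $W$ be an ergodic atom, and put $\Sigma=\{s\in[0,1]:s1_W\in\Theta\}$. This set is closed and is stable under products and under $s\mapsto1-s$. Since $W$ is not strongly ergodic, $\Sigma$ contains some $s\in(0,1)$. It then contains all the numbers $(1-s^k)^j$, which are dense in $[0,1]$. Thus $t1_W\in\Theta$.

Let $W_0$ be the complement of the union of the at most countably many ergodic atoms, and let $(\psi_k)$ be dense in $L_1(\Omega,\mathbb R)$. The invariant subsets of $W_0$ form an atomless σ-algebra. Lyapunov's convexity theorem gives invariant sets $A_n\subset W_0$ with
$$\int_{A_n}\psi_k\,d\mu=t\int_{W_0}\psi_k\,d\mu\qquad(k\le n).$$
So $1_{A_n}\to t1_{W_0}$, which proves the second assertion. Adding the functions $t1_W$ and using the closedness of $\Theta$ proves the first. ∎

The next lemma replaces the exact gluing of [14, Lemma 4.9] by an approximate one.

**Lemma 4.2.** *Let $f$ be normal, and let $(A_n)$ be asymptotically invariant with $1_{A_n}\to t$ weak star, where $t$ is a constant. Assume either $(\mathcal G_p)$, or $(\mathcal H_p)$ together with the invariance of every $A_n$. Then for $x\in\operatorname{dom}J$,*
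$$t\,\partial^LJ(x)+(1-t)\,\partial^LJ(x)\subset\partial^LJ(x).$$

**Proof of Lemma 4.2.** First fix $u^*\in\partial^FJ(u)$ and $v^*\in\partial^FJ(v)$, and put
$$z_n=u1_{A_n}+v1_{A_n^c},\qquad z_n^*=u^*1_{A_n}+v^*1_{A_n^c}.$$
For $h\in L_p$, write $h'=h1_{A_n}$ and $h''=h1_{A_n^c}$. Outside $\operatorname{bd}A_n$, the points $T_i\omega$ are all in $A_n$ or all in $A_n^c$. So there we have
$$f(D(z_n+h))-f(Dz_n)=\big[f(D(u+h'))-f(Du)\big]+\big[f(D(v+h''))-f(Dv)\big].$$
Under $(\mathcal G_p)$, each of the six terms is bounded in absolute value by $a+b(\|Du\|+\|Dv\|+\|Dh\|)^p$. Integration gives
$$J(z_n+h)-J(z_n)\ge\big[J(u+h')-J(u)\big]+\big[J(v+h'')-J(v)\big]-\delta_n-K\|h\|_p^p.\tag{2}$$
Here $K$ is independent of $n$ and $h$, and $\delta_n$ is the integral over $\operatorname{bd}A_n$ of a fixed integrable function, so $\delta_n\to0$. If the $A_n$ are invariant, (2) holds with $\delta_n=K=0$.

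In both cases the same splitting gives $J(z_n)=\int_{A_n}f(Du)\,d\mu+\int_{A_n^c}f(Dv)\,d\mu+o(1)$. Therefore
$$J(z_n)\to tJ(u)+(1-t)J(v),\qquad z_n^*\to tu^*+(1-t)v^*\ \text{ weakly}.\tag{3}$$
Moreover $\|z_n-x\|_p\le\|u-x\|_p+\|v-x\|_p$ and $\|z_n^*\|_q\le\|u^*\|_q+\|v^*\|_q$.

Let $\varepsilon>0$. We have $\langle u^*,h'\rangle+\langle v^*,h''\rangle=\langle z_n^*,h\rangle$, both $h'$ and $h''$ have norm at most $\|h\|_p$, and $p>1$. So for every sufficiently small $r>0$, all $n$ and all $\|h\|_p\le r$, the right side of (2) is at least
$$\langle z_n^*,h\rangle-\varepsilon r/2-\delta_n .$$
Fix such an $r\le\varepsilon$ with $(2\varepsilon+\|u^*\|_q+\|v^*\|_q)r\le\varepsilon$. For large $n$, (P2) gives $w_n$ and $w_n^*\in\partial^FJ(w_n)$ with
$$\|w_n-z_n\|_p\le\varepsilon,\qquad\|w_n^*-z_n^*\|_q\le2\varepsilon,\qquad|J(w_n)-J(z_n)|\le\varepsilon.\tag{4}$$

Now let $x_1^*,x_2^*\in\partial^LJ(x)$ be generated by sequences $(u_k,u_k^*)$ and $(v_k,v_k^*)$. The weakly convergent sequences $(u_k^*)$ and $(v_k^*)$ are bounded. Let $(y_j)$ be dense in $L_p$. For each $k$, apply (3) and (4) to the $k$-th pairs with $\varepsilon=1/k$. Take $n$ so large that the error in the first limit of (3), and the errors in the second tested on $y_1,\dots,y_k$, are below $1/k$.

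The resulting points converge to $x$, and their values converge to $J(x)$. The corresponding Fréchet subgradients are bounded and converge on each $y_j$ to $tx_1^*+(1-t)x_2^*$. Hence they converge weakly to it. ∎

The converse rests on an integrand whose subgradients detect the boundary of the set $\{z\ge0\}$ through three fixed test functions.

**Lemma 4.3.** *If $T$ has a strongly ergodic atom, there is an integrand $\hat f$ such that $\hat f_\omega$ ranges over at most four continuous piecewise linear functions and $\partial^LJ_{\hat f}(0)\ne\partial^CJ_{\hat f}(0)$.*

**Proof of Lemma 4.3.** Let $W$ be such an atom, and take $B\subset W$ with $0<\mu(B)<\mu(W)$. The set $B$ is not invariant. After replacing it by $W\setminus B$ if necessary, there is a $j$ for which $S=B\setminus T_j^{-1}B$ has positive measure. Note that $T_j\omega\notin S$ for $\omega\in S$.

Split $S$ into two sets $S_+,S_-$ of equal measure $s_0$, and let $N=2/s_0$. Define
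$$\alpha_\omega(e)=\min\big\{e_0,\dots,e_m,\ e_0+N1_{S_+}(\omega)(e_0-e_j)\big\},$$
$$\beta_\omega(e)=\max\big\{e_0,\dots,e_m,\ e_0+N1_{S_-}(\omega)(e_0-e_j)\big\},$$
$$\hat f(\omega,e)=1_W(\omega)\big(\max\{\alpha_\omega(e),0\}+\min\{\beta_\omega(e),0\}\big).$$
Write $J=J_{\hat f}$ and $y_\pm=1_{S_\pm}$. The linear forms defining $\alpha_\omega$ and $\beta_\omega$ take values in the following sets.

| | at $D1(\omega)$ | at $Dy_+(\omega)$ | at $Dy_-(\omega)$ |
|---|---|---|---|
| forms of $\alpha_\omega$ | $\{1\}$ | $[0,N+1]$ | $[0,1]$ |
| forms of $\beta_\omega$ | $\{1\}$ | $[0,1]$ | $[0,N+1]$ |

The last form of $\alpha_\omega$ equals $N+1$ at $Dy_+(\omega)$ for $\omega\in S_+$. The last form of $\beta_\omega$ equals $N+1$ at $Dy_-(\omega)$ for $\omega\in S_-$.

*Limiting subgradients.* Let $z^*\in\partial^FJ(z)$ and $A=\{z\ge0\}$. Let $y$ be one of $1,y_+,y_-$. By dominated convergence, $\langle z^*,y\rangle$ is at most the integral of the one-sided derivative of $\hat f_\omega$ at $Dz(\omega)$ in the direction $Dy(\omega)$.

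Both $\alpha_\omega$ and $\beta_\omega$ are nondecreasing in this direction. The derivative of $\max\{\alpha_\omega,0\}$ vanishes unless $\alpha_\omega(Dz(\omega))\ge0$, which forces $\omega\in A\setminus\operatorname{bd}A$. The derivative of $\min\{\beta_\omega,0\}$ vanishes unless $\beta_\omega(Dz(\omega))<0$, which forces $\omega\in A^c\setminus\operatorname{bd}A$. The table now gives
$$\langle z^*,1\rangle\le\mu(W\setminus\operatorname{bd}A),\qquad\langle z^*,y_+\rangle\le1+N\mu(W\cap A),\qquad\langle z^*,y_-\rangle\le1+N\mu(W\setminus A).$$

Suppose that $x^*\in\partial^LJ(0)$ and $\langle x^*,1\rangle=\mu(W)$. Take a sequence $(z_n,z_n^*)$ generating $x^*$, and put $A_n=\{z_n\ge0\}$. Up to a null set, $\operatorname{bd}(W\cap A_n)=W\cap\operatorname{bd}A_n$. So the first inequality shows that $(W\cap A_n)$ is asymptotically invariant. By strong ergodicity, $\min\{\mu(W\cap A_n),\mu(W\setminus A_n)\}\to0$. We have proved that
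$$x^*\in\partial^LJ(0),\ \ \langle x^*,1\rangle=\mu(W)\quad\Longrightarrow\quad\min\{\langle x^*,y_+\rangle,\langle x^*,y_-\rangle\}\le1.\tag{5}$$

*Clarke subgradients.* Since $J$ is nondecreasing in the directions $y_\pm$, every Clarke subgradient is nonnegative on $y_+$ and on $y_-$.

Let $\chi(\omega)$ be the largest value of the forms of $\alpha_\omega$ at $Dy_+(\omega)$. On the open sector $0<(N+1)s<t$, we have $\beta_\omega\ge\alpha_\omega=t-s\chi(\omega)>0$ at the point $D(t1-sy_+)(\omega)$. On this sector, therefore,
$$J(t1-sy_+)=t\mu(W)-s\int_W\chi\,d\mu,\qquad\text{where }\int_W\chi\,d\mu\ge(N+1)s_0>2 .$$
The gradient of this linear function is a Clarke subgradient at the origin of $(t,s)\mapsto J(t1-sy_+)$. By (P4), there is $x_+^*\in\partial^CJ(0)$ with $\langle x_+^*,1\rangle=\mu(W)$ and $\langle x_+^*,y_+\rangle>2$.

The same computation for $J(-t1+sy_-)$, using $\beta_\omega$, gives $x_-^*\in\partial^CJ(0)$ with $\langle x_-^*,1\rangle=\mu(W)$ and $\langle x_-^*,y_-\rangle>2$. The midpoint of $x_+^*$ and $x_-^*$ belongs to $\partial^CJ(0)$, and by (5) it does not belong to $\partial^LJ(0)$. ∎

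**Proof of Theorem 3.1.** Lemmas 4.1 and 4.2 give (a)⇒(b), and (P1) gives (b)⇒(c). The implication (c)⇒(d) is immediate.

Suppose that (a) fails. Write the integrand of Lemma 4.3 as $\hat f_\omega=\phi_{\kappa(\omega)}$, with $\kappa:\Omega\to\{0,1,2,3\}$ measurable, and put $x=4\kappa$. The cubes $4k+[-1,1]^{m+1}$, for $k\in\{0,1,2,3\}^{m+1}$, are disjoint. So there is a continuous piecewise affine $f$ with finitely many pieces such that $f(4k+e)=\phi_{k_0}(e)$ for all these $k$ and all $e\in[-1,1]^{m+1}$. For such $e$ we have $f(Dx(\omega)+e)=\hat f(\omega,e)$.

Let $\Delta(h)=J_f(x+h)-J_{\hat f}(h)$. Given $h_1,h_2\in L_p$, let $Q$ be the set where $Dh_1$ or $Dh_2$ leaves $[-1,1]^{m+1}$. Both integrands are uniformly Lipschitz, so Hölder's inequality gives
$$|\Delta(h_1)-\Delta(h_2)|\le K\mu(Q)^{1/q}\|h_1-h_2\|_p$$
for a constant $K$. Since $\mu(Q)\to0$ as $h_1,h_2\to0$, the function $\Delta$ is strictly differentiable at $0$ with derivative $0$.

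Hence $J_f$ at $x$ and $J_{\hat f}$ at $0$ have the same Clarke derivative and the same limiting subdifferential [19, Proposition 1.107]. So $\partial^LJ_f(x)$ is a proper subset of $\partial^CJ_f(x)$. It is weakly closed by (P1), and (d) fails. ∎

**Proof of Corollary 3.2.** Suppose that there are measurable maps $\pi_n:\Omega\to\mathbb R$ whose level sets are null and such that $\mu\{\pi_n\circ T_i\ne\pi_n\}\to0$ for each $i$. Given an ergodic atom $W$, choose $s_n$ so that $A_n=\{\pi_n\le s_n\}$ contains exactly half of $W$ in measure. The sequence $(A_n)$ is asymptotically invariant, so $W$ is not strongly ergodic. We find such maps in cases (i) and (ii).

(i) We may suppose $T_1$ Borel. Call $\omega,\omega'$ equivalent if $T_1^k\omega=T_1^{j}\omega'$ for some $k,j\ge0$. By [8, Theorem 8.1], this relation is an increasing union of relations of the form $\pi_n(\omega)=\pi_n(\omega')$, with $\pi_n$ real valued and Borel. Its classes $\bigcup_{k,j}T_1^{-k}\{T_1^j\omega\}$ are null by (1), and $\omega$ is equivalent to $T_1\omega$. So the $\pi_n$ have the required properties.

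(ii) By the theorem of Ornstein–Weiss [20] and Connes–Feldman–Weiss [6], off a null set the orbit relation of $G$ is an increasing union of Borel equivalence relations $R_n$ with finite classes. Take $\Omega=[0,1)$, and let $\pi_n(\omega)$ be the least element of the $R_n$-class of $\omega$.

(iii) The maps $T_1,T_2$ are independent and uniformly distributed. Hence
$$\mu(\operatorname{bd}A)\ge\mu(T_1^{-1}A\,\triangle\,T_2^{-1}A)=2\mu(A)\mu(A^c),$$
and $\Omega$ is a strongly ergodic atom.

(iv) J. Bourgain and A. Yehudayoff [2] (see also [3, Corollary G]) give $\eta>0$ and a finite family $\Psi$ of Möbius maps from compact subintervals of $[0,1]$ into $[0,1]$ such that
$$\mu\Big(\bigcup_{\psi\in\Psi}\psi(A)\Big)\ge(1+\eta)\mu(A)\qquad\text{whenever }\mu(A)\le\tfrac12 .$$
Add their inverses to $\Psi$. Put $T_\psi t=\psi(t)$ if $\psi(t)$ is defined and smaller than $t$, and $T_\psi t=t$ otherwise. These maps satisfy (1), since each $\psi$ is bi-Lipschitz.

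If $s\in A$ and $\psi(s)\notin A$, the larger of $s$ and $\psi(s)$ belongs to $\operatorname{bd}A$. So $\psi(A)\setminus A\subset\operatorname{bd}A\cup\psi(\operatorname{bd}A)$. It follows that $\eta\min\{\mu(A),\mu(A^c)\}\le K\mu(\operatorname{bd}A)$ for a constant $K$ and all $A$. Thus $\Omega$ is a strongly ergodic atom. ∎

**Proof of Corollary 3.3.** For an ergodic action, $\Omega$ is the only ergodic atom, and asymptotic invariance may be tested on generators. A countably infinite group is amenable if and only if it has no strongly ergodic measure preserving action on $\Omega$ [22]. It has property (T) if and only if all its ergodic measure preserving actions on $\Omega$ are strongly ergodic [7], [22]. Now apply Theorem 3.1. ∎

**Proof of Theorem 3.4.** Lemmas 4.1 and 4.2 give (a)⇒(b). Taking $f(\omega,e)=\iota_{M(\omega)}(e)$ and using (P1) gives (b)⇒(c).

Suppose that $W$ is an ergodic atom. Take $B\subset W$ with $0<\mu(B)<\mu(W)$, and put
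$$u=1_W,\qquad v=-1_W-1_B,\qquad M(\omega)=\mathbb R_+Du(\omega)\cup\mathbb R_+Dv(\omega).$$
Let $x\in X_M$. Then $x=0$ almost everywhere outside $W$. Define $\theta=x$ where $x\ge0$ and $\theta=x/(1+1_B)$ where $x<0$. The constraint gives $\theta\circ T_i=\theta$ almost everywhere, so $\theta$ is constant on $W$. Therefore $X_M=\mathbb R_+u\cup\mathbb R_+v$, where $u$ and $v$ are linearly independent.

The Fréchet normal cones to this set are $u^\perp$, $v^\perp$ and the polar cone of $\{u,v\}$. Hence $N_0^LX_M$ contains $u^\perp\cup v^\perp$ and lies in the closed proper subset
$$\{x^*\in L_q:\min(\langle x^*,u\rangle,\langle x^*,v\rangle)\le0\}.$$
But $N_0^CX_M\supset u^\perp+v^\perp=L_q$, so (c) fails. ∎

**Proof of Theorem 3.5.** The set $\partial^LJ(x)$ is convex by Theorem 3.1 or Theorem 3.4. By (P1), it suffices to show that every singular subgradient is zero. Let $x_n\to x$, $x_n^*\in\partial^FJ(x_n)$ and $\lambda_n\to0_+$, and suppose that $\lambda_nx_n^*\to x^*$ weakly.

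Let $Q_k$ be the set of $\omega$ for which $f_\omega$ is finite and $k$-Lipschitz on the ball of radius $2/k$ about $Dx(\omega)$. These sets are measurable by the projection theorem, and they increase to a set of full measure. Put
$$B_{k,n}=Q_k^c\cup\{\|Dx_n-Dx\|>1/k\},\qquad H_{k,n}=\bigcup_{i=0}^mT_i(B_{k,n}).$$
Then $\limsup_n\mu(H_{k,n})\le(m+1)c\,\mu(Q_k^c)$.

If $y$ is bounded and vanishes on $H_{k,n}$, then $Dy=0$ on $B_{k,n}$. So for small $r>0$,
$$J(x_n+ry)-J(x_n)\le rk\int_\Omega\|Dy\|\,d\mu\le rk(m+1)c\,\|y\|_1 .$$
Hence $\|x_n^*\|\le k(m+1)c$ almost everywhere outside $H_{k,n}$. Letting $n$ and then $k$ tend to infinity, we see that $\lambda_nx_n^*\to0$ in measure. This sequence is bounded in $L_q$ with $q>1$, so $x^*=0$. ∎

For Theorem 3.6 we show that the mollified functional is a pointwise limit of small translates of $J_f$ itself. The second moment argument follows the proof of [1, Theorem 1].

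**Lemma 4.4.** *Let $f$ be a Lipschitz integrand and $\sigma>0$. There are functions $z_n$ with $\|z_n\|_\infty\le1$ such that $J_f(u+\sigma z_n)\to J_{f_\sigma}(u)$, uniformly for $u$ in compact subsets of $L_p$.*

**Proof of Lemma 4.4.** Take $\Omega=[0,1)$. Let $Z_n$ be the random function whose values on the dyadic intervals of length $2^{-n}$ are independent samples of $\varrho$. Fix $u\in L_p$ and put
$$Y_n(\omega)=f\big(\omega,Du(\omega)+\sigma DZ_n(\omega)\big)-f_\sigma(\omega,Du(\omega)).$$
Then $|Y_n(\omega)|\le2\sigma\sqrt{m+1}\,l(\omega)$.

By (1), the law of each $T_i$ is atomless. So for almost every pair $(\omega,\omega')$, the finite sets $\{T_i\omega\}_i$ and $\{T_i\omega'\}_i$ are disjoint. For such a pair and large $n$, distinct points of their union lie in distinct dyadic intervals. Then $Y_n(\omega)$ and $Y_n(\omega')$ are independent and centered. Dominated convergence gives
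$$\mathbf E\Big(\int_\Omega Y_n\,d\mu\Big)^2=\iint\mathbf E\big[Y_n(\omega)Y_n(\omega')\big]\,d\mu\,d\mu\to0 .$$
Along a diagonal subsequence, almost surely $J_f(u+\sigma Z_n)\to J_{f_\sigma}(u)$ for all $u$ in a countable dense set. Fix one such realization. All the functionals have a common Lipschitz constant, so the convergence is uniform on compact sets. ∎

**Proof of Theorem 3.6.** Write $J_\sigma=J_{f_\sigma}$. The gradient $\nabla f_\sigma(\omega,e)$ is continuous in $(e,\sigma)\in E_\omega\times(0,\infty)$ and bounded by $l(\omega)$. By dominated convergence, $J_\sigma$ is Gâteaux differentiable with $\nabla J_\sigma(u)=D^*\nabla f_\sigma(Du)$, and this gradient is bounded and continuous in $(u,\sigma)$.

Let $\Gamma_\delta$ be the weak closure of
$$\{\nabla J_\sigma(u):\|u-x\|_p<\delta,\ 0<\sigma<\delta\}.$$
It is weakly compact and connected. By metrizability, the right side of the formula to be proved is $\Gamma=\bigcap_{\delta>0}\Gamma_\delta$.

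The inclusion $\partial^LJ(x)\subset\Gamma$ is the usual one for mollifiers (compare [10]). Let $u^*\in\partial^FJ(u)$ with $\|u-x\|_p<\delta$, and let $\varepsilon>0$. We have $J_\sigma\to J$ uniformly as $\sigma\to0$. So (P2) applies to $J_\sigma$ at $(u,u^*)$ if first $r$ and then $\sigma$ are small enough. It gives an element of $\Gamma_\delta$ within $2\varepsilon$ of $u^*$. Hence $u^*\in\Gamma_\delta$, and so $\partial^LJ(x)\subset\Gamma_\delta$.

For the converse, fix $u$, $\sigma$, $\varepsilon>0$ and a finite dimensional subspace $V\subset L_p$. Put $u^*=\nabla J_\sigma(u)$. The function
$$v\mapsto J_\sigma(u+v)-\langle u^*,v\rangle+\varepsilon\|v\|_p$$
has a strict local minimum on $V$ at $0$. By Lemma 4.4, for large $n$ the function
$$v\mapsto J(u+\sigma z_n+v)-\langle u^*,v\rangle+\varepsilon\|v\|_p$$
has a local minimizer on $V$ of norm at most $\varepsilon$. Apply (P3) with $\varphi_2=\varepsilon\|\cdot\|_p+\iota_V$. We obtain $w$ and $w^*\in\partial^FJ(w)$ with
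$$\|w-u\|_p\le\sigma+2\varepsilon,\qquad|\langle w^*-u^*,v\rangle|\le2\varepsilon\|v\|_p\quad(v\in V).$$

Now let $\nabla J_{\sigma_k}(x_k)\to x^*$ weakly, with $x_k\to x$ and $\sigma_k\to0_+$. Apply this construction to $(x_k,\sigma_k)$, with $\varepsilon=1/k$ and with $V$ spanned by the first $k$ terms of a dense sequence. The resulting Fréchet subgradients are bounded and converge weakly to $x^*$, and their base points converge to $x$. Thus $x^*\in\partial^LJ(x)$.

A nested intersection of compact connected sets is connected, so $\Gamma$ is weakly connected. The sign rule follows from $(-f)_\sigma=-f_\sigma$. If the $f_\omega$ are concave, then $-J$ is convex, and $\partial^LJ=-\partial^L(-J)=-\partial^C(-J)=\partial^CJ$. ∎

For Theorem 3.7 we use the following form of the Rokhlin lemma of Ornstein and Weiss [20].

**Lemma 4.5.** *In the setting of Theorem 3.7, let $G$ be amenable and $\varepsilon>0$. There are finitely many nonempty finite sets $P_j\subset G$ and sets $B_j$ of positive measure with two properties. The sets $gB_j$, taken over all $j$ and all $g\in\overline{P_j}$, are pairwise disjoint, and $\mu(\bigcup_jP_jB_j)>1-\varepsilon$.*

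**Proof of Lemma 4.5.** Discard an invariant null set, and take the relations $R_n$ from the proof of Corollary 3.2(ii). For large $n$, the set $U_0$ of points $\omega$ that are $R_n$-equivalent to every $g_i\omega$ has measure greater than $1-\varepsilon$.

Partition the set of least elements $\omega$ of the $R_n$-classes according to the finite set $H\subset G$ for which the class is $H\omega$. This set $H$ is unique by freeness. We get countably many pairs $(B_j,H_j)$ such that the sets $gB_j$, $g\in H_j$, partition $\Omega$. Put $P_j=\{g\in H_j:g_ig\in H_j\text{ for all }i\}$. Then $\overline{P_j}\subset H_j$ and $\bigcup_jP_jB_j=U_0$. It remains to keep a large finite number of the indices with $\mu(P_jB_j)>0$. ∎

**Proof of Theorem 3.7.** (a) Fix $x,y$ and put $\gamma_F=f_F^C(D_Fx;D_Fy)$. Invariance of $\mu$ gives $J=|F|^{-1}I_{f_F}\circ D_F$. By (P4) and Theorem 2.1,
$$\partial^CJ(x)\subset K_F(x),\qquad J^C(x;y)\le\sup_{x^*\in K_F(x)}\langle x^*,y\rangle\le\frac1{|F|}\int_\Omega\gamma_F\,d\mu.\tag{6}$$

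Let $\eta>0$ and put $\rho=l\,\|Dy\|$, an integrable function. Choose the sets of Lemma 4.5 so that $U=\bigcup_jP_jB_j$ satisfies $\int_{U^c}\rho\,d\mu\le\eta$. Consider
$$J_U(z)=\int_Uf(Dz)\,d\mu=\sum_j\int_{B_j}f_{P_j}(D_{P_j}z)\,d\mu .$$
By the disjointness in Lemma 4.5, the operator $z\mapsto(D_{P_j}z|_{B_j})_j$ maps $L_p$ onto $\prod_jL_p(B_j,E^{\overline{P_j}})$. Also, the difference quotients of $J$ and $J_U$ in the direction $y$ differ by at most $\eta$. So (P4) and Theorem 2.1 give
$$\sum_j\int_{B_j}\gamma_{P_j}\,d\mu=J_U^C(x;y)\le J^C(x;y)+\eta.\tag{7}$$

Fix $F$ and put $F^{(j)}=\{h\in G:P_jh\subset F\}$. For a given $\omega$, consider the subsets $P_jh$ of $F$ with $h\in F^{(j)}$ and $h\omega\in B_j$. They are pairwise disjoint, because the sets $gB_j$ are. Group the terms of $f_F(\omega,\cdot)$ according to these subsets.

The Clarke derivative is subadditive with respect to the function. The group indexed by $P_jh$ contributes at most $\gamma_{P_j}(h\omega)$, and each remaining term, indexed by $g$, contributes at most $\rho(g\omega)$. Hence
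$$\gamma_F(\omega)\le\sum_{g\in F}\rho(g\omega)+\sum_j\sum_{h\in F^{(j)}}1_{B_j}(h\omega)\Big(\gamma_{P_j}(h\omega)-\sum_{g\in P_j}\rho(gh\omega)\Big).$$
Integrating, we obtain
$$\frac1{|F|}\int_\Omega\gamma_F\,d\mu\le\int_\Omega\rho\,d\mu+\sum_j\frac{|F^{(j)}|}{|F|}\Big(\int_{B_j}\gamma_{P_j}\,d\mu-\int_{P_jB_j}\rho\,d\mu\Big).$$
Since $F^{(j)}=\bigcap_{g\in P_j}g^{-1}F$, the ratios $|F^{(j)}|/|F|$ tend to $1$ along a Følner sequence. With (7), this gives
$$\limsup_n\frac1{|F_n|}\int_\Omega\gamma_{F_n}\,d\mu\le J^C(x;y)+2\eta .$$
Together with (6), this proves the limit formula.

If $x^*\in\bigcap_nK_{F_n}(x)$, then (6) and the limit formula give $\langle x^*,y\rangle\le J^C(x;y)$ for every $y$. So $x^*\in\partial^CJ(x)$, and both intersections equal $\partial^CJ(x)$. Equality with $\partial^LJ(x)$ follows from Corollary 3.2(ii).

(b) Take $f(e)=\sum_{i=1}^m(|e_i|-|e_0|)$. Then $J_f=0$ by invariance of $\mu$, so $\partial^CJ_f(0)=\{0\}$. On the other hand,
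$$f_F(e)=\sum_{g\in\overline F}c_g|e_g|,\qquad c_g=\sum_{i=1}^m\big(1_{g_iF}(g)-1_F(g)\big),$$
and so $\partial^Cf_F(0)=\prod_g[-|c_g|,|c_g|]$.

Since $G$ is not amenable, there is $\eta>0$ such that for every $F$,
$$\sum_g|c_g|\ge\sum_{i=1}^m|g_iF\setminus F|\ge\eta|F| .$$
The operator $D_F^*$ sends a constant selection $(e_g^*)$ to the constant function $\sum_ge_g^*$. Therefore the nonzero constant function $\eta$ belongs to every $K_F(0)$. ∎

## References

[1] M. Abért, B. Weiss: Bernoulli actions are weakly contained in any free action, Ergodic Theory Dyn. Syst. 33 (2013) 323–333.

[2] J. Bourgain, A. Yehudayoff: Expansion in $SL_2(\mathbb R)$ and monotone expanders, Geom. Funct. Anal. 23 (2013) 1–41.

[3] R. Boutonnet, A. Ioana, A. Salehi Golsefidy: Local spectral gap in simple Lie groups and applications, Invent. Math. 208 (2017) 715–802; arXiv:1503.06473.

[4] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

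[5] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: Nonsmooth Analysis and Control Theory, Springer, New York (1998).

[6] A. Connes, J. Feldman, B. Weiss: An amenable equivalence relation is generated by a single transformation, Ergodic Theory Dyn. Syst. 1 (1981) 431–450.

[7] A. Connes, B. Weiss: Property T and asymptotically invariant sequences, Israel J. Math. 37 (1980) 209–210.

[8] R. Dougherty, S. Jackson, A. S. Kechris: The structure of hyperfinite Borel equivalence relations, Trans. Amer. Math. Soc. 341 (1994) 193–225.

[9] M. E. Drakhlin, E. Stepanov: On weak lower semi-continuity for a class of functionals with deviating argument, Nonlinear Anal. 28 (1997) 2005–2015.

[10] Yu. M. Ermoliev, V. I. Norkin, R. J.-B. Wets: The minimization of semicontinuous functions: mollifier subgradients, SIAM J. Control Optim. 33 (1995) 149–167.

[11] P. Evgeniev: The Clarke tangent cone to decomposable sets in Lebesgue spaces, arXiv:2607.03195 (2026).

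[12] P. Evgeniev: Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces, arXiv:2612.11621 (2026).

[13] E. Giner: Subdifferential regularity and characterizations of the Clarke subgradients of integral functionals, J. Nonlinear Convex Anal. 9 (2008) 25–36.

[14] E. Giner: Clarke and limiting subdifferentials of integral functionals, J. Convex Anal. 24 (2017) 661–678.

[15] E. Giner, J.-P. Penot: Subdifferentiation of integral functionals, Math. Program. 168 (2018) 401–431.

[16] A. D. Ioffe: Absolutely continuous subgradients of nonconvex integral functionals, Nonlinear Anal. 11 (1987) 245–257.

[17] P. Mehlitz, G. Wachsmuth: The limiting normal cone to pointwise defined sets in Lebesgue spaces, Set-Valued Var. Anal. 26 (2018) 449–467.

[18] P. Mehlitz, G. Wachsmuth: The weak sequential closure of decomposable sets in Lebesgue spaces and its application to variational geometry, Set-Valued Var. Anal. 27 (2019) 265–294.

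[19] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, Springer, Berlin (2006).

[20] D. S. Ornstein, B. Weiss: Ergodic theory of amenable group actions I: the Rohlin lemma, Bull. Amer. Math. Soc. 2 (1980) 161–164.

[21] K. Schmidt: Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere, Israel J. Math. 37 (1980) 193–208.

[22] K. Schmidt: Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions, Ergodic Theory Dyn. Syst. 1 (1981) 223–236.

[23] E. Stepanov, A. Zdorovtsev: Relaxation of some nonlocal integral functionals in weak topology of Lebesgue spaces, J. Convex Anal. 8 (2001) 447–470.
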